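# A polynomial lower bound on the Euclidean radius of continuous metric subregularity for randomly perturbed linear inequality systems

Claude

*Autonomous unpublished manuscript*

**Abstract** Camacho, Cánovas, López and Parra (2023) bounded the radius of continuous metric subregularity of a finite linear inequality system from above by its radius of robust subregularity. We prove that, for most systems near any given one, this estimate cannot be improved by more than a polynomial factor. Let the $m$ active coefficient vectors be drawn independently and uniformly from arbitrary balls of radii at least $r$ inside the Euclidean unit ball of $\mathbb R^n$, $n\ge2$. Then, with probability at least $1-\beta$, the radius of continuous subregularity is at least a fixed power of $\beta r/(nm)$. The result extends to the $\ell_p$ norms with $1<p<\infty$, and a weaker version holds for every norm. Two Euclidean constructions complement it. In the first, the known sufficient condition, continuity of the end set, has an exponentially small radius with high probability. In the second, the modulus jumps exponentially many times along a segment of polynomially conditioned systems.

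**Keywords** Radius of metric subregularity · Linear inequality systems · Calmness · End set · Smoothed analysis

**Mathematics Subject Classification** 90C31 · 49J53 · 15A39 · 60D05

## 1 Introduction

This paper studies how far a linear inequality system lies from the discontinuities of its *modulus of metric subregularity*. That distance is the *radius of continuous subregularity*, introduced by Camacho, Cánovas, López and Parra [8] in the spirit of the radius theorems of [11]. They observed that

$$\operatorname{rad}_{\rm cont}\le \operatorname{rad}_{\rm rob},\tag{1}$$

where the right-hand side is the *radius of robust subregularity*. They computed the latter, showed that (1) may be strict, and left the computation of the former open. Our aim is to determine how much is lost in (1).

We consider systems

$$\{a_t'x\le 0,\ t\in T=\{1,\dots,m\}\},\qquad x\in\mathbb R^n,\ n\ge2,\tag{2}$$

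at the solution $0_n$. The space $\mathbb R^n$ carries a norm $\|\cdot\|$, with dual norm $\|\cdot\|_*$ and dual distance $d_*$. We identify (2) with $a=(a_t)_{t\in T}\in\mathbb R^{n\times m}$ and put $\|a\|:=\max_t\|a_t\|_*$. Writing $h_a(x):=\max_t a_t'x$, and $K(a)$ for the solution set, the subregularity modulus is

$$\mathcal S(a)=\sup\{d(x,K(a))/h_a(x)\mid h_a(x)>0\},\tag{3}$$

with $\sup\emptyset:=0$. The robust modulus is $\operatorname{rob}(a):=\limsup_{\tilde a\to a}\mathcal S(\tilde a)$. Then $\operatorname{rad}_{\rm rob}(a)$ is the distance from $a$ to the set where $\operatorname{rob}=+\infty$, and $\operatorname{rad}_{\rm cont}(a)$ is the distance from $a$ to the set of discontinuity points of $\mathcal S$.

**Remark 1** The homogeneous form is no restriction. In [8], each perturbation of the left-hand side is accompanied by the change of right-hand side that preserves the slacks at the reference solution. The moduli and radii then depend only on the active coefficient vectors, and agree with those of (2). Thus $m$ counts the active constraints, and these remain active under all perturbations below.

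No pointwise converse of (1) is possible, because $\mathcal S$ can be discontinuous at a robustly subregular system [8, Example 1]. We therefore ask what happens at most points of an arbitrary small ball of systems. This is the viewpoint of smoothed analysis [18]. For distances to ill-posedness of the same kind as $\operatorname{rad}_{\rm rob}$, inverse polynomial bounds are due to Dunagan, Spielman and Teng [12] and to Bürgisser and Amelunxen [4].

The discontinuities of $\mathcal S$ form a much more complicated set. For $m\ge n$, it is contained in the hypersurface where some $n\times n$ minor of $a$ vanishes. That hypersurface has degree $n\binom mn$, so degree-based estimates such as those of Bürgisser, Cucker and Lotz [5] guarantee only an exponentially small radius when $m$ is about $2n$. We will see that the distance to this hypersurface can indeed be exponentially small with high probability.

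Nevertheless, our main result (Theorem 3) gives, in the Euclidean norm,

$$\operatorname{rad}_{\rm cont}(a)\ge\left(\frac{\beta r}{8000\,n^3m^2}\right)^{13}$$

for all but a fraction $\beta$ of any ball of systems of radius $r$ inside the unit ball. We know of no earlier lower bound for this radius with polynomial dependence on the dimensions. The later papers [6, 7] concern the computation of related moduli, rather than the distance to their discontinuities.

The proof has two ingredients. The first is a motion of the coefficients along which the relevant distance function is monotone up to a linear term. It shows that large jumps are rare. The second shows that rescaling a single constraint turns an arbitrarily small jump into a large one, unless the system is close to one of $m$ thresholds. The use of one threshold per index comes from the isolation lemma of Mulmuley, Vazirani and Vazirani [16] and its continuous versions by Beier and Vöcking [2]; see [13] for recent work on smoothed stability radii over 0/1 polytopes. In our problem the competing solutions have continuous weights, and the admissible supports are faces of a cone that depends on all the perturbed data.

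Section 2 collects the known results that we need. Section 3 develops the two ingredients and derives a deterministic lower estimate (Theorem 2). Section 4 proves the main result. Section 5 contains the two constructions (Theorems 4 and 5), and Section 6 gives conclusions and open questions.

## 2 Preliminaries

Let $P(a):=\operatorname{conv}\{a_t,\ t\in T\}$. Its *end set* $E(a)$ consists of the points $p\in P(a)$ such that $\mu p\notin P(a)$ for all $\mu>1$. We call

$$H(a):=\{p\in P(a)\mid p'd=h_a(d)=0\text{ for some }d\ne0_n\}$$

the *horizon* of $P(a)$. Following [8, 9], let $\mathcal D_a^0$ be the family of sets $\{t\mid a_t'd=0\}$ with $d\in K(a)\setminus\{0_n\}$. Then $H(a)$ is the union of the sets $\operatorname{conv}\{a_t,\ t\in D\}$ over $D\in\mathcal D^0_a$. With $d_*(0_n,\emptyset):=+\infty$, define

$$\varphi(a):=d_*(0_n,E(a)),\qquad\psi(a):=d_*(0_n,H(a)),\qquad\delta(a):=d_*(0_n,P(a)).$$

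The next statement gathers [8, Theorems 1–6]. Part (i) goes back to [10, 15].

**Theorem 1** *For every $a\in\mathbb R^{n\times m}$:*

(i) *$E(a)=\{p\in P(a)\mid p'd=h_a(d)>0\text{ for some }d\}$ and $\mathcal S(a)=1/\varphi(a)$.*

(ii) *The Painlevé–Kuratowski lower and upper limits of $E$ at $a$ are $E(a)$ and $E(a)\cup H(a)$, respectively.*

(iii) *$\mathcal S$ is lower semicontinuous and $\operatorname{rob}(a)=1/\min\{\varphi(a),\psi(a)\}$. Hence $\mathcal S$ is continuous at $a$ if and only if $\varphi(a)\le\psi(a)$.*

(iv) *$\operatorname{rad}_{\rm rob}(a)=d_*(0_n,\operatorname{bd}P(a))$.*

By separation, the distance in (iv) equals $|h^{\min}(a)|$, where $h^{\min}(a):=\min_{\|d\|=1}h_a(d)$. Moreover, $h^{\min}(a)=-\delta(a)$ whenever $h^{\min}(a)\le0$. We also use

$$\rho(a):=\min_{\|d\|=1}\frac1m\sum_{t\in T}|a_t'd|,\qquad w(a):=\min\{\delta(a),\ \rho(a),\ 2-\|a\|\}.$$

The functions $h^{\min}$, $\delta$, $\rho$ and $w$ are 1-Lipschitz, and $w\le1$ because $\delta(a)\le\|a\|$.

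If $\delta(a)>0$, then $h_a$ takes both signs on the unit sphere, which is connected. Hence $H(a)\neq\emptyset$ and

$$\delta(a)\le\psi(a)\le\|a\|.\tag{4}$$

For $0<\varepsilon<\delta(a)$, we write $\operatorname{osc}_\varepsilon(a)$ for the supremum minus the infimum of $\psi$ on the open ball with center $a$ and radius $\varepsilon$. The mapping $H$ has closed graph, so $\psi$ is lower semicontinuous. The sets measured below are therefore Borel sets.

The norm is arbitrary unless otherwise stated. Some results require constants $L\ge1$ and $\kappa\ge1$ such that

$$\|u+v\|_*+\|u-v\|_*\le2+L\|v\|_*^{1+1/\kappa}\quad\text{for all }u,v\in\mathbb R^n\text{ with }\|u\|_*=1.\tag{5}$$

The Euclidean norm satisfies (5) with $L=\kappa=1$. If $\|\cdot\|$ is the $\ell_p$ norm, $1<p<\infty$, the classical smoothness inequalities (see [1]) give (5) with $\kappa=\max\{1,p-1\}$ and $L=\max\{2,1/(p-1)\}$.

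## 3 On the stability of the horizon

Let $c(a):=\frac1m\sum_ta_t$. We use two kinds of one-parameter groups of linear maps of $\mathbb R^{n\times m}$. The first is

$$\Phi_sa:=\big(a_t+(\mathrm e^s-1)c(a)\big)_{t\in T}.$$

The second, $\Lambda^t_s$, multiplies $a_t$ by $\mathrm e^s$ and fixes the other vectors. Each of these maps has determinant $\mathrm e^{ns}$ and, for $|s|\le1$, moves $a$ by at most $2|s|\,\|a\|$.

### 3.1 A monotone motion

The first lemma produces a point of the horizon from a point that is only approximately on it.

**Lemma 1** *Let $p\in P(a)$ and $\|d\|=1$ satisfy $0<p'd\le h_a(d)<\delta(a)$. Then*

$$\psi(a)\le\frac{h_a(d)}{p'd}\,\|p\|_*.$$

**Proof** Let $d_0$ be a point of $K(a)$ nearest to $d\notin K(a)$. By separation, there is $u\ne0_n$ such that $u'x\le u'd_0$ for all $x\in K(a)$ and $u'(d-d_0)=\|u\|_*\|d-d_0\|$. Since $K(a)$ is a cone, $u'd_0=0$. By the Farkas lemma, we may rescale $u$ so that $u\in P(a)$. Then

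$$\|u\|_*\|d-d_0\|=u'd\le h_a(d)<\delta(a)\le\|u\|_*.$$

Thus $\|d-d_0\|<1$, so $d_0\ne0_n$ and $u\in H(a)$. It follows that $\psi(a)\le h_a(d)/\|d-d_0\|$. To conclude, note that $p'd\le p'(d-d_0)\le\|p\|_*\|d-d_0\|$. □

**Lemma 2** *Let $w(a)\ge\omega>0$, $0<s\le\omega/8$ and $0\le\varepsilon\le s\omega/4$. If $\|\tilde a-\Phi_{-s}a\|\le\varepsilon$, then*

$$\psi(\tilde a)\le\psi(a)+3s+\frac{24\varepsilon}{s\omega}.$$

**Proof** Choose a convex combination $p=\sum_t\lambda_ta_t$ and a unit vector $d$ with $\|p\|_*=\psi(a)$ and $p'd=h_a(d)=0$. All the numbers $a_t'd$ are nonpositive, so

$$-c(a)'d=\frac1m\sum_t|a_t'd|\in[\omega,2].$$

Therefore $\mu:=-(1-\mathrm e^{-s})c(a)'d$ belongs to $[s\omega/2,\,2s]$, and $|\tilde a_t'd-a_t'd-\mu|\le\varepsilon\le\mu/2$ for every $t$.

Put $\tilde p:=\sum_t\lambda_t\tilde a_t$. Since $\|\tilde a-a\|\le2s+\varepsilon\le3s$, we have $\|\tilde p\|_*\le\psi(a)+3s\le3$ and

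$$0<\mu-\varepsilon\le\tilde p'd\le h_{\tilde a}(d)\le\mu+\varepsilon\le3s<\omega-3s\le\delta(\tilde a).$$

Now apply Lemma 1, using $(\mu+\varepsilon)/(\mu-\varepsilon)\le1+4\varepsilon/\mu\le1+8\varepsilon/(s\omega)$. □

The same motion allows us to control the jumps of $\mathcal S$ through $\psi$ alone.

**Lemma 3** *If $w(a)>0$, then $\varphi(a)\le\liminf_{s\downarrow0}\psi(\Phi_sa)$. In particular, $\mathcal S$ is continuous at such an $a$ whenever $\psi$ is.*

**Proof** Let $s>0$ and $\tilde p\in H(\Phi_sa)$, and take $d\neq0_n$ with $\tilde p'd=h_{\Phi_sa}(d)=0$. Averaging the inequalities $(\Phi_sa)_t'd\le0$ gives $c(a)'d\le0$. Equality would force $a_t'd=0$ for all $t$, contrary to $\rho(a)>0$. Hence $p:=\tilde p-(\mathrm e^s-1)c(a)\in P(a)$ satisfies

$$p'd=h_a(d)=-(\mathrm e^s-1)c(a)'d>0.$$

By Theorem 1(i), $p\in E(a)$. This proves $\varphi(a)\le\psi(\Phi_sa)+2(\mathrm e^s-1)$, and we let $s\downarrow0$. The last assertion follows from Theorem 1(iii). □

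### 3.2 Rescaling one constraint

We say that a vector $\lambda$ of convex weights is *optimal for $a$* if its support is contained in a member of $\mathcal D^0_a$ and $\|\sum_t\lambda_ta_t\|_*=\psi(a)$. Optimal weights exist whenever $\delta(a)>0$.

**Lemma 4** *Let $\delta(a)>0$ and $t\in T$.*

(i) *There is a unique $\theta_t(a)\in[-\infty,+\infty]$ such that $s\mapsto\psi(\Lambda^t_sa)$ is strictly increasing for $s\le\theta_t(a)$ and constant for $s\ge\theta_t(a)$. Moreover, $\theta_t(\Lambda_s^ta)=\theta_t(a)-s$.*

(ii) *If $\lambda_t=0$ for some optimal $\lambda$, then $\theta_t(a)\le0$.*

(iii) *Assume (5), $w(a)\ge\omega>0$ and $0<\eta\le1$. If $\lambda_t>0$ for some optimal $\lambda$, then*

$$\psi(\Lambda^t_{-\eta}a)\le\psi(a)-\omega\left(\frac{\omega\eta}{16L}\right)^{\kappa+1}.$$

**Proof** (i) Let $\mathcal N$ be the set of $\nu\in\mathbb R^m_+$ that are supported in a member of $\mathcal D_a^0$ and satisfy $\|\sum_j\nu_ja_j\|_*\le1$. It is compact because $\delta(a)>0$. Rescaling a constraint does not change $\mathcal D^0_a$, so

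$$\frac1{\psi(\Lambda^t_sa)}=\max_{\nu\in\mathcal N}\Big(\mathrm e^{-s}\nu_t+\sum_{j\ne t}\nu_j\Big).$$

This is a finite, convex and nondecreasing function of $\mathrm e^{-s}\in(0,\infty)$. Such a function is constant on an initial interval, possibly empty or unbounded, and strictly increasing afterwards. The formula for $\theta_t(\Lambda^t_sa)$ follows from the group property.

(ii) The same weights show that $\psi(\Lambda^t_sa)\le\psi(a)$ for all $s$.

(iii) The point $p:=\sum_j\lambda_ja_j$ has least norm in $\operatorname{conv}\{a_j\mid\lambda_j>0\}$. Hence there is a unit vector $d$ with $p'd=\psi(a)\le a_j'd$ whenever $\lambda_j>0$. As $\lambda_t>0$, this forces $a_t'd=\psi(a)$. Put

$$\alpha:=\left(\frac{\omega\eta}{16L}\right)^\kappa,\qquad\tau:=\frac{\omega\alpha}4,\qquad u:=\frac p{\psi(a)},\qquad v:=\frac{\tau(\mathrm e^{-\eta}a_t-p)}{\psi(a)}.$$

Then $\|v\|_*\le\alpha$ by (4), and $v'd=-\tau(1-\mathrm e^{-\eta})\le-\omega\eta\alpha/8$. Since $\|u-v\|_*\ge1-v'd$, condition (5) yields

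$$\|u+v\|_*\le1+v'd+L\alpha^{1+1/\kappa}\le1-\frac{\omega\eta\alpha}{16}.$$

The point $\psi(a)(u+v)=(1-\tau)p+\tau\mathrm e^{-\eta}a_t$ is a nonnegative combination of the vectors $(\Lambda^t_{-\eta}a)_j$ with $\lambda_j>0$, and its coefficients sum to at least one. Dividing by that sum gives a point of $H(\Lambda^t_{-\eta}a)$ of no larger norm. The claim follows from $\psi(a)\ge\omega$ and $L\ge1$. □

The decrease in (iii) does not depend on the size of $\lambda_t$. For this reason, approximate values of $\psi$ can determine the optimal support exactly.

**Theorem 2** *Assume (5). Let $w(a)\ge3\omega>0$ and $0<\varepsilon\le\omega/2$, and put*

$$\eta:=\frac\omega4,\qquad\gamma:=\frac{\omega^{2\kappa+3}}{3(64L)^{\kappa+1}}.\tag{6}$$

*Suppose that*

(a) *$|\theta_t(a)|>\eta$ for all $t\in T$;*

(b) *$\operatorname{osc}_{2\varepsilon}(\Lambda a)\le\gamma$ for each of the $2m+1$ maps $\Lambda\in\{\mathrm{Id}\}\cup\{\Lambda^t_{\pm\eta},\ t\in T\}$.*

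*Then $\operatorname{rad}_{\rm cont}(a)\ge\varepsilon$.*

**Proof** With these constants, the decrease in Lemma 4(iii) equals $3\gamma$. Let $\|\tilde a-a\|<\varepsilon$, so that $w(\tilde a)\ge\omega$. For each map $\Lambda$ in (b), we have $w(\Lambda a)\ge2\omega$ and $\|\Lambda\tilde a-\Lambda a\|<2\varepsilon$. Hence

$$|\psi(\Lambda\tilde a)-\psi(\Lambda a)|\le\gamma.\tag{7}$$

Let $\lambda$ be optimal for $\tilde a$. We claim that its support is $F:=\{t\mid\theta_t(a)>\eta\}$.

If $t\notin F$, then $\theta_t(a)<-\eta$, so $\psi(\Lambda^t_{-\eta}a)=\psi(a)$. By (7), $\psi(\tilde a)-\psi(\Lambda^t_{-\eta}\tilde a)\le2\gamma$. Lemma 4(iii) then forces $\lambda_t=0$.

If $t\in F$, then $\theta_t(\Lambda_\eta^ta)>0$. Parts (ii) and (iii) of Lemma 4, applied at $\Lambda^t_\eta a$, give $\psi(\Lambda^t_\eta a)-\psi(a)\ge3\gamma$. By (7), $\psi(\Lambda^t_\eta\tilde a)>\psi(\tilde a)$. Thus $\theta_t(\tilde a)>0$, and $\lambda_t>0$ by Lemma 4(ii).

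The claim implies that

$$\psi(\tilde a)=d_*\big(0_n,\operatorname{conv}\{\tilde a_t,\ t\in F\}\big)\quad\text{whenever }\|\tilde a-a\|<\varepsilon.$$

So $\psi$ is continuous on this ball, and Lemma 3 shows that $\mathcal S$ is too. □

## 4 Radii of randomly perturbed systems

By a *box* we mean a product of balls,

$$\Omega=\{a\mid\|a_t-\bar a_t\|_*\le r_t,\ t\in T\},$$

and $\mathbb P$ denotes the uniform probability on it. For $0<r\le1$, we call $\Omega$ an *$r$-box* if $r_t\ge r$ for all $t$ and $\|a\|\le1$ on $\Omega$. No other assumption is made on the center $\bar a$. To accommodate the maps $\Lambda^t_{\pm\eta}$, we also speak of a *relaxed $r$-box* when $r_t\ge r/2$ for all $t$ and $\|a\|\le2$ on $\Omega$.

**Lemma 5** *Let $\Omega$ be a relaxed $r$-box and $0<\ell\le r/(8nm)$. Let $\Gamma_s$ be $\Phi_s$, or $\Lambda^t_s$, or the translation $a\mapsto(a_t+su)_{t\in T}$ with $\|u\|_*=1$. Suppose that $Z\subset\mathbb R^{n\times m}$ is a Borel set and that, for each $a\in Z$, the set $\{s\in[-\ell,\ell]\mid\Gamma_sa\in Z\}$ has measure at most $\chi$. Then $\mathbb P(Z)\le3\chi/\ell$.*

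**Proof** Multiply the radii of $\Omega$ by $1+1/(nm)$ to obtain a box $\widehat\Omega$ with $\operatorname{vol}\widehat\Omega\le3\operatorname{vol}\Omega$. For $0\le s\le\ell$, the map $\Gamma_s$ does not decrease volume. It moves points of $\Omega$ by at most $4\ell$, so it sends $\Omega$ into $\widehat\Omega$. By the group property, the set $\{s\in[0,\ell]\mid\Gamma_{-s}a\in Z\}$ has measure at most $\chi$ for every $a\in\mathbb R^{n\times m}$. Fubini's theorem gives

$$\ell\operatorname{vol}(Z\cap\Omega)\le\int_0^\ell\operatorname{vol}\Gamma_s(Z\cap\Omega)\,ds\le\chi\operatorname{vol}\widehat\Omega.\qquad\square$$

**Proposition 1** *Let $\Omega$ be a relaxed $r$-box, $0<\varepsilon\le\omega\le r/(nm)$ and $0<\gamma\le1$. Then*

$$\mathbb P\big(w(a)\ge2\omega\ \text{ and }\ \operatorname{osc}_\varepsilon(a)>\gamma\big)\le\frac{10^5\,\varepsilon}{\gamma^2\omega^2}.$$

**Proof** Let $Z$ be the set of all $a\in\mathbb R^{n\times m}$ satisfying both conditions. Put $\ell:=\omega/16$ and $s:=144\varepsilon/(\gamma\omega)$. We may assume $s\le\ell$, since otherwise the asserted bound exceeds one. In particular, $\varepsilon\le\omega/2$. Note also that $2\varepsilon\le s\omega/4$.

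Fix $a\in Z$ and write $a^\tau:=\Phi_\tau a$. For $|\tau|\le2\ell$ we have $\|a^\tau-a\|\le\omega/2$, so $w\ge\omega$ within distance $\omega/2$ of $a^\tau$. Lemma 2 with zero error shows that

$$g(\tau):=\psi(a^\tau)+3\tau$$

is nondecreasing on $[-2\ell,2\ell]$. By (4), its total increase is at most $2+12\ell\le3$.

Let $|\tau|\le\ell$ and $\|\tilde a-a^\tau\|<\varepsilon$. Then $\|\tilde a-\Phi_{-s}a^{\tau+s}\|\le\varepsilon$ and $\|a^{\tau-s}-\Phi_{-s}\tilde a\|\le2\varepsilon$. Two applications of Lemma 2 give

$$\psi(a^{\tau-s})-3s-\frac\gamma3\le\psi(\tilde a)\le\psi(a^{\tau+s})+3s+\frac\gamma6.$$

Consequently, $a^\tau\in Z$ implies $g(\tau+s)-g(\tau-s)>\gamma/2$. This difference is always nonnegative, and

$$\int_{-\ell}^{\ell}\big(g(\tau+s)-g(\tau-s)\big)\,d\tau=\int_{\ell-s}^{\ell+s}g-\int_{-\ell-s}^{-\ell+s}g\le6s.$$

Thus Lemma 5 applies with $\chi=12s/\gamma$. It gives $\mathbb P(Z)\le36s/(\gamma\ell)=82944\,\varepsilon/(\gamma\omega)^2$. □

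We also need two conditioning estimates. They are of a known type (cf. [4, 12]), and we include proofs adapted to our model. Let $T_0:=\{1,\dots,\min\{m,n\}\}$ and

$$\Delta(a):=\min_{t\in T_0}d_*\big(a_t,\operatorname{span}\{a_j,\ j\in T_0\setminus\{t\}\}\big).$$

**Lemma 6** *Let $\Omega$ be an $r$-box and $\alpha>0$.*

(i) *$\mathbb P(\operatorname{rad}_{\rm rob}(a)\le\alpha)\le96\,n^3m\alpha/r$.*

(ii) *$\mathbb P(\Delta(a)\le\alpha)\le n^2\alpha/r$.*

(iii) *For every $a$, we have $\rho(a)\ge\Delta(a)/m$ if $m\ge n$, and $\operatorname{rad}_{\rm cont}(a)\ge\Delta(a)/m$ if $m\le n$.*

**Proof** (i) An Auerbach basis provides vectors $u_1,\dots,u_n$ of dual norm one such that $\|d\|\le\sum_i|u_i'd|$ for all $d$. Hence the event is covered by the $2n$ closed sets

$$Z_u:=\{a\mid h^{\min}(a)\ge-\alpha,\text{ and }h_a(d)\le\alpha,\ u'd\le-1/n\text{ for some unit }d\},$$

where $u\in\{\pm u_1,\dots,\pm u_n\}$. If $a\in Z_u$ and $s>2n\alpha$, then $h^{\min}((a_t+su)_t)<-\alpha$. So each orbit of the translation meets $Z_u$ in a set of times of diameter at most $2n\alpha$. Apply Lemma 5 with $\ell=r/(8nm)$ and sum over $u$.

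(ii) Fix $t\in T_0$, condition on the other vectors, and choose a unit vector $d$ annihilating those indexed by $T_0\setminus\{t\}$. The distance from $a_t$ to their span is at least $|a_t'd|$. Any section of the $t$-th ball by a level set of $d$ is the common base of two cones inside the ball, whose heights, measured by $d$, add up to $2r_t$. Hence the density of $a_t'd$ is at most $n/(2r_t)$, and $\mathbb P(|a_t'd|\le\alpha)\le n\alpha/r$. Sum over $t$.

(iii) Assume $\Delta(a)>0$. For all scalars $\mu_t$,

$$\Big\|\sum_{t\in T_0}\mu_ta_t\Big\|_*\ge\Delta(a)\max_{t\in T_0}|\mu_t|.\tag{8}$$

Let $m\ge n$ and $\|d\|=1$. Choose $u=\sum_{t\in T_0}\mu_ta_t$ with $\|u\|_*=u'd=1$. Then (8) gives $\sum_t|a_t'd|\ge\Delta(a)$.

Let $m\le n$ and $\|\tilde a-a\|<\Delta(a)/m$. By (8), the vectors $\tilde a_t$ are linearly independent, so some $d$ satisfies $\tilde a_t'd=1$ for all $t$. By Theorem 1, $E(\tilde a)=P(\tilde a)$ and $\mathcal S$ is continuous at $\tilde a$. □

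We can now prove the main result.

**Theorem 3** *Let $a$ be uniformly distributed on an $r$-box, let $0<\beta<1$, and put*

$$\omega:=\frac{\beta r}{1000\,n^3m^2}.$$

(i) *If the norm satisfies (5), then, with probability at least $1-\beta$,*

$$\operatorname{rad}_{\rm cont}(a)\ge\left(\frac{\omega}{8L}\right)^{4\kappa+9}.$$

(ii) *For an arbitrary norm and any fixed $0<\zeta\le1$, with probability at least $1-\beta$,*

$$\operatorname{rob}(\tilde a)\le(1+\zeta)\,\mathcal S(\tilde a)\quad\text{for all }\tilde a\text{ with }\|\tilde a-a\|<\zeta^2\omega^6.$$

**Proof** By Lemma 6, outside an event of probability at most $0.3\beta$ we have $|h^{\min}(a)|>3\omega$ and $\Delta(a)>3m\omega$. Consider such an $a$.

If $m\le n$, then $\operatorname{rad}_{\rm cont}(a)\ge3\omega$ by Lemma 6(iii). The same bound holds if $h^{\min}(a)>3\omega$, since the horizon is then empty within distance $3\omega$ of $a$. In either case both conclusions hold. In the remaining case, Lemma 6(iii) gives $w(a)\ge3\omega$. It therefore suffices to show, for each conclusion, that the probability that it fails while $w(a)\ge3\omega$ is at most $0.7\beta$.

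(i) Take $\eta$ and $\gamma$ from (6), and let $\varepsilon:=(\omega/(8L))^{4\kappa+9}$. We check the hypotheses of Theorem 2.

By Lemma 4(i), the condition $|\theta_t(\Lambda^t_sa)|\le\eta$ confines $s$ to an interval of length $\omega/2$. Lemma 5, with $\ell=r/(8nm)$, shows that (a) fails with probability at most

$$12\,nm^2\omega/r\le0.012\,\beta.$$

For each map $\Lambda$ in (b), the system $\Lambda a$ is uniformly distributed on the relaxed $r$-box $\Lambda\Omega$, and $w(a)\ge3\omega$ implies $w(\Lambda a)\ge2\omega$. We have $(8L)^{4\kappa+9}\ge8^5(64L)^{2\kappa+2}$. Hence, by Proposition 1, the probability that $w(a)\ge3\omega$ and (b) fails is at most

$$(2m+1)\frac{2\cdot10^5\,\varepsilon}{\gamma^2\omega^2}\le\frac{54\cdot10^5\,m\,(64L)^{2\kappa+2}\,\varepsilon}{\omega^{4\kappa+8}}\le165\,m\omega\le0.165\,\beta.$$

Theorem 2 now gives (i).

(ii) Apply Proposition 1 with $\gamma=\zeta\omega$ and $\varepsilon=\zeta^2\omega^6$. The exceptional probability is at most $10^5\omega^2\le0.1\beta$. Outside that event, if $w(a)\ge3\omega$ and $\|\tilde a-a\|<\varepsilon$, then Lemma 3 and (4) give

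$$\varphi(\tilde a)\le\psi(\tilde a)+\zeta\omega\le(1+\zeta)\psi(\tilde a).$$

Theorem 1(iii) completes the proof. □

**Corollary 1** *Assume (5). On every $r$-box,*

$$0\le\mathbb E\log\frac{\operatorname{rad}_{\rm rob}(a)}{\operatorname{rad}_{\rm cont}(a)}\le\mathbb E\log\frac1{\operatorname{rad}_{\rm cont}(a)}\le(4\kappa+9)\left(1+\log\frac{8000\,Ln^3m^2}{r}\right).$$

*Moreover, if $\|\bar a\|\le1/2$ and $0<r\le1/2$, then there is $a$ with $\|a-\bar a\|\le r$ and*

$$\operatorname{rad}_{\rm cont}(a)\ge\left(\frac r{16000\,Ln^3m^2}\right)^{4\kappa+9}.$$

**Proof** The first two inequalities follow from (1) and $\operatorname{rad}_{\rm rob}(a)\le\|a\|\le1$. For the third, take $\beta=\mathrm e^{-s}$ in Theorem 3(i) and integrate over $s>0$. For the last assertion, take $\beta=1/2$. □

**Remark 2** On the ball of radius $r$ centered at the zero system, $\operatorname{rad}_{\rm cont}\le r$. Thus, for fixed $L$ and $\kappa$ and for $r\le1/(nm)$, the supremum of $\mathbb E\log(1/\operatorname{rad}_{\rm cont})$ over all $r$-boxes has exact order $\log(1/r)$.

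## 5 Two exponential gaps

In this section the norm is Euclidean.

### 5.1 The radius of continuity of the end set

Let $\operatorname{rad}_{\rm end}(a)$ be the distance from $a$ to the set of points where $E$ is discontinuous in the Painlevé–Kuratowski sense. Continuity of $E$ implies continuity of $\mathcal S$ [8, Corollary 1], so $\operatorname{rad}_{\rm end}\le\operatorname{rad}_{\rm cont}$. The next result shows that this lower estimate, unlike the upper estimate (1), can lose an exponential factor on most of a box.

**Theorem 4** *For every $0<\beta<1$ there is $c>0$ with the following property. For all sufficiently large $n$, and $m=2n-1$, there is a $(1/n)$-box on which*

$$\mathbb P\big(\operatorname{rad}_{\rm end}(a)\le\mathrm e^{-cn}\big)\ge1-\beta.$$

**Proof** Let $n\ge25$, and let $e_1,\dots,e_n$ be the canonical basis. Label the constraints by $0$ and $(j,\pm1)$, $1\le j<n$. Draw $a_0$ from the unit ball, and $a_{j,\pm1}$ from the ball of radius $1/n$ centered at $\frac12(\pm e_j-e_n)$. The system describes a perturbed cone over a cube, cut by a random half-space. We condition on all the vectors other than $a_0$.

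*Step 1: extreme rays.* Fix $y\in\{-1,1\}^{n-1}\times\{1\}$. The equations $x_n=1$ and $a_{j,y_j}'x=0$, $j<n$, can be rewritten as $x=y+Qx$, where every row of $Q$ has norm at most $2/n$. The operator norm of $Q$ is then at most $2/\sqrt n\le1/2$. So there is a unique solution, and it satisfies $\|x\|\le2\sqrt n$ and $\|x-y\|\le4$. Moreover,

$$a_{j,-y_j}'x=(a_{j,1}+a_{j,-1})'x\le-1+4/\sqrt n<0.$$

Put $d^y:=x/\|x\|$. Then $\|d^y-y/\sqrt n\|\le8/\sqrt n$, and the vectors $a_{j,y_j}$ form a basis of $(d^y)^\perp$.

*Step 2: $\operatorname{rad}_{\rm end}(a)\le|a_0'd^y|$.* Replace $a_0$ by its projection onto $(d^y)^\perp$. By a further, arbitrarily small move in this hyperplane, we can ensure that its coordinates in the above basis do not sum to one. Call the resulting system $\tilde a$, and let $D:=\{0\}\cup\{(j,y_j),\ j<n\}$. There is then a relation $\sum_{t\in D}\nu_t\tilde a_t=0_n$ with $\sum_{t\in D}\nu_t=-1$.

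The point $p:=\frac1n\sum_{t\in D}\tilde a_t$ belongs to $H(\tilde a)$. For small $\tau>0$,

$$\frac p{1-\tau}=\sum_{t\in D}\frac{1/n+\tau\nu_t}{1-\tau}\,\tilde a_t\in P(\tilde a),$$

so $p\notin E(\tilde a)$. By Theorem 1(ii), $E$ is discontinuous at $\tilde a$.

*Step 3: a second moment estimate.* Choose $\vartheta\in(0,1)$ with $\sqrt{1-\vartheta^2}>1-\beta$, and let $N:=\lfloor\mathrm e^{\vartheta^2n/64}\rfloor$. By Hoeffding's inequality, two independent uniform choices $y,\hat y$ satisfy $|y'\hat y-1|>\vartheta n/2$ with probability at most $2\mathrm e^{-\vartheta^2n/8}$. For large $n$, a union bound and Step 1 therefore provide $N$ vectors $d^y$ whose pairwise inner products lie in $[-\vartheta,\vartheta]$.

Write $a_0=\|a_0\|\,G/\|G\|$, where $G$ is a standard Gaussian vector. Put $\varepsilon:=N^{-1/2}$, and let $X$ count the selected vectors with $|G'd^y|\le\varepsilon$. Each of these events has the same probability $q\ge2\varepsilon\mathrm e^{-\varepsilon^2/2}/\sqrt{2\pi}$. Any two occur together with probability at most $4\varepsilon^2/(2\pi\sqrt{1-\vartheta^2})$. Hence

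$$\mathbb P(X>0)\ge\frac{(\mathbb EX)^2}{\mathbb EX^2}\ge\left(\frac1{Nq}+\frac{\mathrm e^{\varepsilon^2}}{\sqrt{1-\vartheta^2}}\right)^{-1}\longrightarrow\sqrt{1-\vartheta^2}$$

as $n\to\infty$, uniformly in the conditioning. Also, $\mathbb P(\|G\|\ge1)\to1$. When $X>0$ and $\|G\|\ge1$, Step 2 gives $\operatorname{rad}_{\rm end}(a)\le N^{-1/2}$. We may take $c=\vartheta^2/256$. □

**Remark 3** Suppose that $m\ge n$ and no $n\times n$ minor of $a$ vanishes. Let $D\in\mathcal D^0_a$ be nonempty, with associated direction $d$. The vectors $a_t$, $t\in D$, are linearly independent, so some $x$ satisfies $a_t'x=1$ for $t\in D$. For large $\tau$, the direction $x+\tau d$ shows that their convex hull lies in $E(a)$. Hence $E$ is continuous at $a$. In Theorem 4, the distance to a vanishing minor is therefore exponentially small as well. In particular, Theorem 3 cannot be obtained by showing that all nearby systems are in general position.

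### 5.2 Exponentially many jumps along a segment

Proposition 1 relies on a particular direction of motion. Along other directions, even those that change only four entries of $a$, large jumps can be exponentially frequent. The construction iterates the folding map $V(s):=2|s|-1$, whose $k$-th iterate is denoted by $V^k$. Repeated folding is familiar from [3, 14], and exponentially many breakpoints in parametric linear programming were obtained in [17]. Here we compare two foldings of different depths to produce jumps of the modulus.

**Theorem 5** *Let $k\ge2$ be an integer, $M>54k$, $n=2k+1$ and $m=4k+1$. There is a segment $a(s)=\bar a+sg$, $s\in[-1,1]$, with $g$ of rank one and $\|g\|=1/4$, such that*

$$\|a(s)\|\le\sqrt{k+1},\qquad\operatorname{rad}_{\rm rob}(a(s))=\delta(a(s))\ge\frac1{4kM},$$

*and*

$$\mathcal S(a(s))\le27k\ \text{ if }V^k(s)\le0,\qquad\mathcal S(a(s))\ge M/2\ \text{ if }V^k(s)>0.$$

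*Consequently, $\mathcal S$ has at least $2^k$ discontinuities along the segment, and $\operatorname{rad}_{\rm cont}(a(s))\le2^{-k-2}$ for every $s\in[-1,1]$.*

**Proof** For $i\in\{k-1,k\}$, let $B_i(\xi,y,z)$ be the following block of inequalities in $(\xi,y,z)\in\mathbb R\times\mathbb R\times\mathbb R^i$, where $z_0$ stands for $s\xi$:

$$\pm\tfrac14z_{j-1}-8^{-j}\xi-z_j\le0\quad(j=1,\dots,i),\qquad z_1+\dots+z_i-y\le0.$$

The system $a(s)$, in the variables $(\xi,y,\hat z,z)$, consists of

$$-\xi\le0,\qquad B_{k-1}(\xi,y,\hat z),\qquad B_k(\xi/M,\,y/M,\,z).$$

The parameter $s$ appears only in four coefficients of $\xi$, and the claims about $g$ and $\|a(s)\|$ are immediate. Consider the point with $y=(k+1)M$ and all other coordinates equal to one. Its norm is at most $3kM$, and every left-hand side is at most $-3/4$ there. This proves the bound on $\delta(a(s))$.

*Step 1: one block.* Fix $\xi\ge0$ and parametrize $z=z(\sigma)$, $\sigma\in\mathbb R^i$, by

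$$z_j=\tfrac14|z_{j-1}|-8^{-j}\xi+\sigma_j.$$

With $\Sigma(\sigma):=\sum_{j=1}^iz_j(\sigma)$, the block reads $\sigma\ge0$ and $\Sigma(\sigma)\le y$. By induction, $z_j(0)=8^{-j}V^j(s)\xi$. Thus

$$\Sigma(0)=f_i\xi,\qquad\text{where }f_i:=\sum_{j=1}^i8^{-j}V^j(s).$$

The recursion gives $\|z(\sigma)-z(\tilde\sigma)\|_1\le\frac43\|\sigma-\tilde\sigma\|_1$. For $\sigma\ge\tilde\sigma$, it also gives

$$\Sigma(\sigma)-\Sigma(\tilde\sigma)\ge\|\sigma-\tilde\sigma\|_1-\tfrac14\|z(\sigma)-z(\tilde\sigma)\|_1\ge\tfrac12\|z(\sigma)-z(\tilde\sigma)\|_1.\tag{9}$$

Hence the block is solvable in $z$ if and only if $y\ge f_i\xi$.

Now suppose that $(\xi,y,z(\sigma))$ violates each inequality of the block by at most 2, and let $\sigma^+$ be the positive part of $\sigma$. Then $\|z(\sigma^+)-z(\sigma)\|_1\le3k$, so

$$f_i\xi\le\Sigma(\sigma^+)\le y+2+3k\le y+4k.\tag{10}$$

If in addition $y\ge f_i\xi$, choose $\tau\in[0,1]$ with $\Sigma(\tau\sigma^+)=\min\{y,\Sigma(\sigma^+)\}$. Then $z(\tau\sigma^+)$ solves the block. By (9) and (10), it lies within $8k+3k=11k$ of $z(\sigma)$.

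*Step 2: the case $V^k(s)\le0$.* Here $f_k\le f_{k-1}$. Start from any point that violates each inequality by at most one. Replace $\xi$ by its positive part. This is a move of length at most one, after which all violations are at most 2. Next replace $y$ by $\max\{y,f_{k-1}\xi\}$. By (10), this move has length at most $4k$, and it increases no violation.

We now have $y\ge f_{k-1}\xi$ and $y/M\ge f_k\xi/M$. By Step 1, each block can be satisfied by moving its own variables by at most $11k$. By (3) and homogeneity, $\mathcal S(a(s))\le1+4k+22k\le27k$.

*Step 3: the case $V^k(s)>0$.* Take $\xi=1/(f_k-f_{k-1})$, $y=f_{k-1}\xi=f_k\xi-1$, and $\sigma=0$ in both blocks. Only the last inequality of $B_k$ is violated, and its residual is $1/M$. Every solution of the system satisfies $y\ge f_k\xi$, and $|f_k|\le1/7$. So our point is at distance at least $1/2$ from the solution set, and $\mathcal S(a(s))\ge M/2$.

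Finally, divide $[-1,1]$ into $2^k$ equal intervals. The map $V^k$ sends each of them affinely onto $[-1,1]$, so it changes sign at each midpoint. Since $M/2>27k$, these midpoints are discontinuities of $s\mapsto\mathcal S(a(s))$. Every $s\in[-1,1]$ lies within $2^{-k}$ of one of them. □

For example, with $M=108k$ the ratio $\|a(s)\|/\operatorname{rad}_{\rm rob}(a(s))$ is $O(n^{5/2})$ on the whole segment. Yet the modulus jumps by a factor of at least two at $2^{(n-1)/2}$ equally spaced points.

## 6 Conclusions and further research

The results of [8] place the radius of continuous subregularity between two other radii:

$$\operatorname{rad}_{\rm end}(a)\ \overset{\rm(I)}{\le}\ \operatorname{rad}_{\rm cont}(a)\ \overset{\rm(II)}{\le}\ \operatorname{rad}_{\rm rob}(a).$$

In the Euclidean norm, we have shown the following.

- On all but a fraction $\beta$ of any $r$-box, inequality (II) loses at most a factor polynomial in $n$, $m$, $1/r$ and $1/\beta$ (Theorem 3).
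- Inequality (I) can lose a factor exponential in $n$ on most of a $(1/n)$-box (Theorems 3 and 4). The end set then jumps extremely close to the given system, while the modulus remains continuous on a much larger ball.
- A box cannot be replaced by an arbitrary segment, since (II) can lose an exponential factor at every point of a segment of length $1/2$ (Theorem 5).

Several questions remain. We have not optimized the exponent in Theorem 3(i), and we do not know whether $\mathbb P(\operatorname{rad}_{\rm cont}<\varepsilon)$ is bounded by $\varepsilon$ times a polynomial in $n$, $m$ and $1/r$. For norms that fail (5), such as $\ell_1$ and $\ell_\infty$, Theorem 3(ii) excludes only jumps above a prescribed relative size. Condition (5) enters the proof only through Lemma 4(iii). Finally, our estimates do not provide the exact point-based formula for $\operatorname{rad}_{\rm cont}$ asked for in [8].
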